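# Sharp DeepONet Error Bounds for a Logarithmically Stable Inverse Problem: Backward Reaction–Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Lin bounded the DeepONet error for logarithmically stable inverse problems by three terms, one of which decays only logarithmically in the network size $N$. We show that this rate, including its exponent, is attained by a classical problem: recovering the initial state of $u_t=\Delta u+f(u)$ on the $d$-torus from the exact state at time one, with $f$ known. Consider ReLU DeepONets with an affine encoder of rank $m$, an affine reconstructor of rank $p$, and unrestricted depth and weights. In the worst case over the unit ball of $H^s$ and a fixed small ball of compactly supported $C^r$ reaction terms, the best error for large $N$ has order
$$(r\log N)^{-s/2}+m^{-s/d}+p^{-s/d}.$$
A single smooth $f$ and a single prior attain $(\log N)^{-s/2}$ up to a factor $\log\log N$. For Fourier encoders of degree at most $N$, a Baire-generic $f$ in the $C^r$ ball attains it in the uniform error along a sequence of sizes. We also prove a logarithmic lower bound for three-dimensional inverse acoustic scattering observed through a worst-case known detector response close to the identity.

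## 1. Introduction

A deep operator network (DeepONet) encodes a function by finitely many numbers, applies a neural network, and expands the output in a finite family of functions [CC95, LJP+21]. Its error splits into three corresponding parts [LMK22].

For general Lipschitz or finitely differentiable operators, the network size must grow exponentially in a power of the inverse accuracy [LS23, Lan24]. Solution operators of semilinear parabolic equations behave much better: unrolling a Picard iteration gives algebraic bounds [FTO25, Sch26]. The lower bounds in [Sch26] are also algebraic, and assume that the weights depend continuously on the equation.

For inverse problems, positive results on neural operators include [HKLN25, STW26]. It is also known that fixed-depth Fourier neural operators need unbounded weights to approximate a discontinuous inverse [GILW26]. Wu, Li and Lin [WLL26] study inverse maps with modulus of continuity $|\log t|^{-\beta}$, $0<\beta<1$. They obtain approximators of accuracy $\eta$ and size $c_0(p+1)\exp(c_1m\eta^{-1/\beta})$, and hence an error term of order $(\log N)^{-\beta}$ at fixed ranks.

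Exponential instability [Man01] does not show that such sizes are necessary. The backward heat equation is exponentially unstable, yet a diagonal matrix with $O(\eta^{-d/s})$ entries inverts it to accuracy $\eta$ on an $H^s$ ball. We show that an arbitrarily small known reaction term can raise the necessary size to $\exp(c\eta^{-2/s})$, although the stability exponent stays the same.

### 1.1. Main contributions

The main result, Theorem 3.1, gives matching upper and lower bounds jointly in $m$, $p$ and $N$, in the worst case over small $C^r$ reaction terms. For $0<s<2$ the problem satisfies the hypotheses of [WLL26, Theorem 3.1] with $\beta=s/2$, including the existence of a Lipschitz admissible decoder. We know of no earlier exponential lower bound, at unrestricted depth and weights, for the inverse map of a known PDE with exact data.

The key construction is Theorem 2.3. A small autonomous reaction term can prescribe the sign of the $n$th Fourier coefficient of the initial state independently at $e^{cn^2/r}$ fixed final states, all lying on one line.

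Three further results treat one fixed smooth equation, systems with $m$ species, for which the whole exponent $m\eta^{-1/\beta}$ is necessary, and generic reaction terms with Fourier encoders. Finally, we treat scattering data distorted by a known detector response. We claim no lower bound for undistorted scattering data.

### 1.2. Mathematical setting and DeepONet architecture

Fix $d\ge1$ and $s>0$. Let $X=Y=L^2(\mathbb T^d;\mathbb R)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ has normalized measure, and put
$$\mathcal Q=\Big\{q:\ \|q\|_{H^s}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^s|\hat q(\xi)|^2\le1\Big\}.$$
Let $P_n$ be the projection onto frequencies $|\xi|\le n$, and let $Q_n=I-P_n$. For an integer $r\ge1$, define
$$\mathcal F_r=\Big\{f\in C^r(\mathbb R):\ \operatorname{supp}f\subset[-1,1],\ \|f\|_{C^r}=\max_{i\le r}\|f^{(i)}\|_\infty\le\tfrac12\Big\}.$$
The forward map is $\Psi_f(q)=u(1)$, where $u$ is the mild solution of
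$$u_t=\Delta u+f(u),\qquad u(0)=q.\tag{1.1}$$

A *DeepONet* is a map $\mathscr N=\mathcal R\circ\mathcal A\circ\mathcal E$. The encoder $\mathcal E$ is an affine map into $\mathbb R^m$, defined on a linear space containing the data. This covers spectral, PCA and point-sensor encoders. The approximator $\mathcal A:\mathbb R^m\to\mathbb R^p$ is a feedforward ReLU network, and $\mathcal R:\mathbb R^p\to Y$ is affine. The *size* is the number of nonzero weights and biases of $\mathcal A$.

For a *prior* $\nu$, that is, a Borel probability measure on $\mathcal Q$, set
$$\mathscr E=\Big(\int\|\mathscr N(\Psi_fq)-q\|^2\,d\nu(q)\Big)^{1/2},\qquad \mathscr E_\infty=\sup_{q\in\mathcal Q}\|\mathscr N(\Psi_fq)-q\|.$$
All three components of $\mathscr N$ may depend arbitrarily on $f$ and $\nu$. Unless stated otherwise, $c,C>0$ depend only on $d$ and $s$.

Section 2 constructs the encoder, the approximator and the difficult reaction terms. Section 3 proves the error estimates, Section 4 treats scattering, and Section 5 concludes.

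## 2. DeepONet framework for the backward problem

### 2.1. Encoding of measurement data

We start with a finite-time form of the Lyapunov–Perron method [Hen81]. Related truncation estimates for the backward problem appear in [Nam10].

**Lemma 2.1 (Two-point problem).** *Let $f\in\mathcal F_1$ and let $n\ge1$ be real. For $z\in P_nX$ and $h\in Q_nX$, the equation in (1.1) has exactly one solution with $P_nu(1)=z$ and $Q_nu(0)=h$. It depends continuously on $f$ in the supremum norm. The difference $w$ of any two solutions satisfies*
$$\sup_{0\le t\le1}e^{n^2t}\|w(t)\|\le2e^{n^2}\|P_nw(1)\|+2\|Q_nw(0)\|.\tag{2.1}$$

*Proof.* Put $U=e^{n^2t}u$, $B=\Delta+n^2$ and $F(U)=e^{n^2t}f(e^{-n^2t}U)$. The problem is equivalent to
$$U=Sz+e^{tB}h+\mathcal KF(U),\qquad Sz=e^{n^2}e^{(t-1)B}z,\tag{2.2}$$
where
$$\mathcal Kg(t)=\int_0^te^{(t-\tau)B}Q_ng(\tau)\,d\tau-\int_t^1e^{(t-\tau)B}P_ng(\tau)\,d\tau.$$
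Since $B\ge0$ on $P_nX$ and $B\le0$ on $Q_nX$, each operator exponential here has norm at most one. In particular,
$$\sup_t\|\mathcal Kg(t)\|\le\|g\|_{L^2((0,1)\times\mathbb T^d)}.\tag{2.3}$$
The right side of (2.2) is therefore a $\frac12$-contraction on $C([0,1];X)$, and all assertions follow. ∎

Let $q_z\in P_nX$ be the initial value of the solution with $h=0$, and define the decoder $\mathcal D(z)=\Psi_f(q_z)$.

**Theorem 2.1 (Stability and admissible decoding).** *Let $f\in\mathcal F_1$ and $D_G=\Psi_f(3\mathcal Q)$. The inverse $G:D_G\to3\mathcal Q$ exists, and*
$$\|G(y)-G(y')\|\le C\big|\log\|y-y'\|\big|^{-s/2}\qquad\text{if }0<\|y-y'\|\le e^{-2}.$$
*The decoder is $2$-Lipschitz. If $q\in\mathcal Q$ and $z=P_n\Psi_f(q)$, then*
$$\|q_z-q\|\le2n^{-s},\qquad\mathcal D(z)\in D_G,\qquad\|\mathcal D(z)-\Psi_f(q)\|\le2e^{-n^2}.\tag{2.4}$$

*Proof.* Injectivity follows from (2.1) as $n\to\infty$. For stability, take $t=0$ and $n^2=\frac12|\log\|y-y'\||$. Taking $t=1$ gives the two estimates for $\mathcal D$. Finally,
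$$\|q_z-q\|\le2\|Q_nq\|\le2(1+n^2)^{-s/2},$$
so $\|q_z-P_nq\|_{H^s}\le2$ and $q_z\in3\mathcal Q$. ∎

For $0<s<2$ and $n\ge2$, [WLL26, Theorem 3.1] thus applies with $\beta=s/2$ and $m\asymp n^d$. With Fourier reconstruction, its encoding and reconstruction terms are $O(m^{-s/d})$ and $O(p^{-s/d})$.

### 2.2. Approximation of the inverse map

We next unroll (2.2), as [FTO25, Sch26] do for the forward equation.

**Theorem 2.2 (Upper bound).** *Let $f\in\mathcal F_1\cap C^r$ and let $1\le n\le\ell$ be integers. Suppose $\ell\ge\ell_0$, where $\ell_0$ depends only on $d,s,r$ and a bound for $\|f\|_{C^r}$. Then there is a DeepONet with encoder $P_n$, range in $P_nX$ and size at most $\exp(C\ell^2/r)$ such that*
$$\mathscr E_\infty\le2n^{-s}+e^{-\ell^2}.$$

*Proof.* Write $C_r$ for constants with the same dependence as $\ell_0$. Let $z\in P_n\Psi_f(\mathcal Q)$, and let $u$ start from $q_z$. This is a trigonometric polynomial of degree at most $\ell$ and norm at most $3$.

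Differentiation and Gronwall's inequality bound the spatial derivatives of $u$ up to order $r$ by $C_r\ell^{C_r}$. Duhamel's formula gives one more derivative, because $\|\nabla e^{t\Delta}\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$. Put $k=\lceil r/2\rceil$. Each time derivative costs two spatial derivatives and $2k\le r+1$, so
$$\|U\|_{C^k}+\|F(U)\|_{C^k}\le C_r\ell^{C_r}e^{\ell^2}\quad\text{on }[0,1]\times\mathbb T^d.$$

Let $M=\lceil e^{3\ell^2/k}\rceil$. Let $V$ consist of the functions that are polynomials of degree less than $k$ on each of $M$ equal time intervals, and trigonometric polynomials of degree at most $M$ in each space variable. Let $\Pi$ be the $L^2$ projection onto $V$. Let $\mathcal I$ be interpolation at $k$ Gauss points per time interval and $(2M+1)^d$ equispaced spatial points.

The associated quadrature has positive weights and is exact on squares of elements of $V$. Hence $\|\mathcal Ig\|_{L^2}$ is the weighted Euclidean norm of the nodal values of $g$. Jackson's and Taylor's theorems then give
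$$\|g-\mathcal Ig\|_{L^2}\le2\operatorname{dist}_\infty(g,V)\le C_rM^{-k}\|g\|_{C^k}.$$

By [Yar17, Theorem 1], a $C^r$ function on an interval is uniformly approximated within $\delta$ by $O(\delta^{-1/r}\log(1/\delta))$ ReLU gates. After clipping the input to $[-1,1]$, we obtain a network $\tilde f$ with at most $C_r\ell^2e^{3\ell^2/r}$ gates and $\sup_{\mathbb R}|\tilde f-f|\le e^{-3\ell^2}$. Define $\tilde F$ from $\tilde f$, and iterate
$$W^0=0,\qquad W^{i+1}=\Pi\big(Sz+\mathcal K\mathcal I\tilde F(W^i)\big).$$
With $\epsilon=C_r\ell^{C_r}e^{-2\ell^2}$, the preceding estimates and (2.3) yield
$$\begin{aligned}\|\mathcal I\tilde F(W^i)-F(U)\|_{L^2}&\le\tfrac12\|W^i-\mathcal IU\|_{L^2}+\epsilon,\\ \|W^{i+1}-\mathcal IU\|_{L^2}&\le\|\mathcal I\tilde F(W^i)-F(U)\|_{L^2}+\epsilon.\end{aligned}$$
For $i=5\ell^2$, the function $\big(Sz+\mathcal K\mathcal I\tilde F(W^i)\big)(0)\in P_nX$ is thus within $C_r\ell^{C_r}e^{-2\ell^2}\le e^{-\ell^2}$ of $q_z$. Together with (2.4), this is the error bound.

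Each step applies $\tilde f$ at the nodes and otherwise uses affine maps. The total number of gates, inputs and outputs is at most $\exp(C\ell^2/r)$ for $\ell\ge\ell_0$. A circuit with $L$ such units can be written as a layered network of size $O(L^3)$. ∎

### 2.3. Reaction terms with a prescribed inverse

**Theorem 2.3 (Prescribed signs on a line of data).** *There are absolute constants $c_*>0$ and $n_0\ge2$ with the following property. Let $r\ge1$ and $n\ge n_0$ be integers, let $0<\varepsilon\le1$, and put $\gamma=e^{-c_*n^2/r}$. Let $a_1,\dots,a_J\in\mathbb R$ have mutual distances at least $6\gamma$. For every $\sigma\in\{\pm1\}^J$ there is a smooth $f$, supported in $\bigcup_j(a_j-3\gamma,a_j+3\gamma)$, such that*
$$\Psi_f\big(a_j+\gamma\cos x_1+\sigma_j\varepsilon\cos nx_1\big)=a_j+e^{-1}\gamma\cos x_1,\qquad1\le j\le J.\tag{2.5}$$
*Moreover, $\|f^{(i)}\|_\infty\le C_i\gamma^{2r-i}$ for all $i\ge0$, where $C_i$ depends only on $i$.*

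After a short time, the $j$th solution takes values only near $a_j$, so $f$ can be chosen there to control that solution. Earlier, it may cross many of the other intervals. The controls are therefore coupled, and we find them by a fixed point argument.

It suffices to take $d=1$. Write $\zeta(t,x)=e^{-t}\cos x$. For real power series and a radius $R\ge2$, put
$$\|g\|_{\mathbb A}=\sum_{l\ge0}(30R)^l|g_l|,\qquad\|\psi\|_*=\sum_{l\ge0}(1+l)^2R^l|\psi_l|.$$
We use two lemmas, proved in Appendix A. The first is an existence counterpart to the identification of a reaction term from final data, studied in [KR19].

**Lemma 2.2 (Exact steering).** *There are absolute constants $R\ge2$, $C_0\ge1$ and $\delta_0>0$ with the following property. For each $t_2\in(0,\frac12]$ there is a $C_0$-Lipschitz map $\mathcal G$ from $\{\|\psi\|_*\le\delta_0\}$ into $\mathbb A$, with $\mathcal G(0)=0$, such that every solution $v:[t_2,1]\times\mathbb T\to[-2,2]$ of*
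$$v_t=v_{xx}+\mathcal G(\psi)(v),\qquad v+\psi(v)=\zeta\ \text{ at }t=t_2,$$
*satisfies $v(1)=\zeta(1)$.*

**Lemma 2.3 (Analytic smoothing).** *Fix this $R$ and $t_2\in(0,\frac12]$. There are $E\ge1$ and $\delta_1>0$, depending only on $t_2$, with the following property. Let $0\le t_1\le t_2/2$, let $w_0\in C(\mathbb T;\mathbb R)$ be even, and suppose $\|w_0\|_\infty,\|g\|_{\mathbb A}\le\delta_1$. Then the solution of*
$$v_t=v_{xx}+g(v),\qquad v(t_1)=\zeta(t_1)+w_0,$$
*satisfies $v+\psi(v)=\zeta$ at $t=t_2$, where*
$$\|\psi\|_*\le9\big(E\|w_0\|_\infty+t_2\|g\|_{\mathbb A}\big).$$
*The map $(w_0,g)\mapsto\psi$ is continuous and has relatively compact range in $\|\cdot\|_*$.*

*Proof of Theorem 2.3.* Choose, in this order,
$$t_2=\frac1{27C_0},\qquad t_1=\frac{t_2}{2E},\qquad c_*=\frac{t_1}2,\qquad\delta=18C_0E\gamma^{2r-1}.$$
Then $e^{-n^2t_1}=\gamma^{2r}$. Also $\delta\le18C_0Ee^{-c_*n^2}$, so all smallness conditions below hold for $n\ge n_0$.

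Fix $\chi\in C_c^\infty(-3,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. Given $g_1,\dots,g_J$ with $\|g_j\|_{\mathbb A}\le\delta$, define
$$f(u)=\gamma\sum_j(\chi g_j)\Big(\frac{u-a_j}\gamma\Big).$$
The summands have disjoint supports. Hence $|f|\le\gamma\delta$, and Cauchy's estimates give the stated derivative bounds.

Let $u_j$ have the initial value in (2.5), and put $v_j=(u_j-a_j)/\gamma$. Duhamel's formula gives
$$\|v_j(t)-\zeta(t)\|_\infty\le\gamma^{-1}e^{-n^2t}+t\delta.$$
For $t\ge t_1$ we therefore have $|v_j|<2$ and $\partial_tv_j=\partial_x^2v_j+g_j(v_j)$. Apply Lemma 2.3 with $w_0=v_j(t_1)-\zeta(t_1)$ to obtain $\psi_j$. By Lemma 2.2,
$$\|\mathcal G(\psi_j)\|_{\mathbb A}\le9C_0\big(E\gamma^{2r-1}+Et_1\delta+t_2\delta\big)=\frac\delta2+\frac\delta6+\frac\delta3=\delta.$$

Thus $(g_j)\mapsto(\mathcal G(\psi_j))$ is a continuous compact self-map of a closed ball in $\mathbb A^J$. Schauder's theorem gives a fixed point. At that point, Lemma 2.2 yields $v_j(1)=\zeta(1)$ for every $j$, which is (2.5). ∎

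## 3. DeepONet error estimates

We convert prescribed signs into lower bounds by a VC-dimension argument, as in [Yar17]. It matters that the data have low linear dimension, since otherwise an encoder adapted to $f$ could itself store the signs.

**Lemma 3.1 (Abstract lower-bound principle).** *There is an absolute constant $C_*$ with the following property. Let $X,Y$ be real Hilbert spaces and let $\phi\in Y$ be a unit vector. Suppose $y_1,\dots,y_J$ lie in a subspace of $X$ of dimension at most $D$, and $J\ge C_*(N+D)^4$. Then there is $\sigma\in\{\pm1\}^J$ such that, whenever $\sigma_j\langle q_j,\phi\rangle\ge\varepsilon>0$ for all $j$, every DeepONet of size at most $N$ satisfies*
$$\frac1J\sum_j\|\mathscr N(y_j)-q_j\|^2\ge\frac{\varepsilon^2}4.$$

*Proof.* At most $N$ hidden neurons have a nonzero incoming weight or bias, and the others vanish. On the given subspace, each remaining neuron is the ReLU of an affine function of the $D$ coordinates and the earlier neurons. The function $\langle\mathscr N(\cdot),\phi\rangle$ is affine in all these quantities. So its sign is computed by one fixed program with $P\le(N+1)(N+D+1)$ real parameters and $O(P)$ operations.

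A class computed with $P$ parameters and $T$ arithmetic operations and comparisons has VC-dimension at most $4P(T+2)$; see [GJ95] and [AB99, Theorem 8.4]. Here this is at most $V=C(N+D)^4$, with $C$ absolute. By Sauer's lemma, at most $(eJ/V)^V$ sign patterns occur on the $y_j$.

By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all patterns. If $J\ge100V$, some $\sigma$ therefore differs from every realized pattern in more than $J/4$ places. At each such place the error is at least $\varepsilon$. ∎

Below we use $\varepsilon_n=\frac14(1+n^2)^{-s/2}$ and $\phi_n=\sqrt2\cos nx_1$.

**Theorem 3.1 (Sharp DeepONet error estimate).** *Let $r,m,p\ge1$ and $N\ge N_0(d,s,r)$, and put*
$$\rho=(r\log N)^{-s/2}+m^{-s/d}+p^{-s/d}.$$
*Consider DeepONets with ranks at most $m,p$ and size at most $N$.*

1. *For every $f\in\mathcal F_r$, one of them satisfies $\mathscr E_\infty\le C\rho$.*
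2. *There are $f\in\mathcal F_r$ and a prior $\nu$ for which all of them satisfy $\mathscr E\ge c\rho$.*

*Proof.* For the first assertion, use the zero network if $\min(m,p)<3^d$. Otherwise take $\ell=\lfloor(r\log N/C)^{1/2}\rfloor$, with $C$ from Theorem 2.2. Apply that theorem with the largest $n\le\ell$ satisfying $(2n+1)^d\le\min(m,p)$.

For the second assertion, it suffices to obtain each term of $\rho$ separately. Take $n=\lceil(5r\log N/c_*)^{1/2}\rceil$, so that $\gamma\le N^{-5}$, and set
$$a_j=6j\gamma,\qquad1\le j\le J=\lfloor1/(24\gamma)\rfloor.$$
Apply Lemma 3.1 to the right sides of (2.5), with $D=2$ and $\phi=\phi_n$. Use the resulting $\sigma$ in Theorem 2.3, with $\varepsilon=\varepsilon_n$. For large $N$ we have $f\in\mathcal F_r$, and the initial states $q_j$ lie in $\mathcal Q$. Since $\sigma_j\langle q_j,\phi_n\rangle=\varepsilon_n/\sqrt2$, the uniform prior on the $q_j$ gives
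$$\mathscr E\ge\varepsilon_n/3\ge c(r\log N)^{-s/2}.$$

For the rank terms, take $f=0$ and $\kappa=\min(m,p)$. Let $Z$ be a space of trigonometric polynomials of dimension $2\kappa+2$ and degree $O(\kappa^{1/d})$. Let $\nu$ be uniform on its $L^2$ sphere of radius $\varrho=c\kappa^{-s/d}$, which lies in $\mathcal Q$.

If $\kappa=m$, the linear part of $\mathcal E\Psi_0$ vanishes on a subspace $Z_0\subset Z$ of at least half the dimension. Reversing the $Z_0$ component preserves both $\nu$ and the encoded data, so $\mathscr E^2\ge\varrho^2/2$. If $\kappa=p$, the outputs lie in a linear space of dimension at most $p+1$. The projection of $q$ onto that space has mean square at most $\varrho^2/2$, which gives the same bound. ∎

**Remark 3.1.** In the construction for the first term, the data distribution does not depend on $\sigma$, and a noiseless training pair reveals one sign. Averaging over $\sigma$ therefore gives a sample lower bound. Any learning rule that receives $N$ such pairs, but not $f$, has worst-case root mean square error at least $c(r\log N)^{-s/2}$.

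We next remove the dependence of the equation and prior on $N$.

**Theorem 3.2 (One smooth equation and one prior).** *For every $r\ge1$ and $\eta>0$ there are $f\in C_c^\infty(-1,1)$ with $\|f\|_{C^r}\le\eta$ and a prior $\nu$ such that, for all large $N$, every DeepONet of size at most $N$ satisfies*
$$\mathscr E\ge c\,\frac{(\log N)^{-s/2}}{\log\log N}.$$

*Proof.* For $i\ge i_0$, put
$$n_i=2^i,\qquad r_i=\lceil\log i\rceil,\qquad\gamma_i=e^{-c_*n_i^2/r_i},\qquad N_i=\lfloor\gamma_i^{-1/5}\rfloor.$$
Place at least $ci^{-2}/\gamma_i$ points, with spacing $6\gamma_i$, in the middle third of $I_i=(\frac1{i+1},\frac1i)$. The preceding argument gives $f_i$ supported in $I_i$ and a prior $\nu_i$ for which size at most $N_i$ forces error at least $\varepsilon_{n_i}/3$.

The corresponding solutions stay within $\gamma_i+\varepsilon_{n_i}+\|f_i\|_\infty=o(i^{-2})$ of the chosen points. They remain in $I_i$, so they also solve (1.1) with $f=\sum_{i\ge i_0}f_i$. Since $\|f_i^{(k)}\|_\infty\le C_ke^{-c_*4^i}$ whenever $r_i\ge k$, this $f$ is smooth. Its $C^r$ norm is at most $\eta$ for large $i_0$.

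Let $\nu$ be the mixture of the $\nu_i$ with weights proportional to $i^{-3/2}$. Given large $N$, take the least $i$ with $N\le N_i$. Then $\log N\asymp4^i/\log i$ and $\mathscr E\ge ci^{-3/4}2^{-is}$, which implies the claim. ∎

Some loss is unavoidable here. For a fixed smooth $f\in\mathcal F_1$, Theorem 2.2 applies with every $r$, so the best error is $o((\log N)^{-s/2})$.

For systems, the factor $m$ in the size bound of [WLL26] is needed as well. Lemma 2.1 and Theorem 2.1 hold with unchanged constants for $\mathbb R^m$-valued states and a $\frac12$-Lipschitz reaction term.

**Theorem 3.3 (Systems with $m$ species).** *Fix $r\ge1$. There are $c,\eta_0>0$, depending only on $r,s$, such that the following holds for $m\ge2$ and $0<\eta<\eta_0$. There are $\mathbf f\in C_c^\infty(\mathbb R^m;\mathbb R^m)$, with multilinear norms $\|D^i\mathbf f\|\le\frac12$ for $i\le r$, and a finitely supported prior on the unit ball of $H^s(\mathbb T^d;\mathbb R^m)$ whose data lie in an $m$-dimensional affine space, for which $\mathscr E\le\eta$ requires size at least $\exp(cm\eta^{-2/s})$.*

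*Proof.* Let $n$ be the largest integer with $\varepsilon_n>3\eta$. Put $\gamma=e^{-c_*n^2/r}$, and define the $a_j$ as in the proof of Theorem 3.1. Choose at least $(4\gamma)^{1-m}$ points $b_i$, with mutual distances at least $\gamma$, in the ball of radius $\frac14$ in $\mathbb R^{m-1}$. For small $\eta_0$, there are at least $\gamma^{-m/2}$ data points
$$y_{ij}=(a_j+e^{-1}\gamma\cos x_1,\ b_i).$$
Lemma 3.1 applies with $D=m+1$, $N=\lfloor\gamma^{-m/10}\rfloor$ and $\phi=(\phi_n,0)$, giving signs $\sigma_{ij}$. Let $f_i$ realize $(\sigma_{ij})_j$ in Theorem 2.3 with $\varepsilon=\varepsilon_n$, and set
$$\mathbf f(u,b)=\Big(\sum_i\chi(6|b-b_i|/\gamma)f_i(u),\ 0\Big).$$
Its derivatives up to order $r$ are $O_r(\gamma^r)$, uniformly in $m$. If the last components start at $b_i$, they remain there, and the first component solves (1.1) with $f_i$. For the uniform prior on the preimages of the $y_{ij}$, size at most $N$ thus forces $\mathscr E\ge\varepsilon_n/3>\eta$. ∎

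**Remark 3.2.** This proof uses only the scalar output $\langle\cdot,\phi\rangle$. The spatial mean encodes the data without loss, with an affine isometric decoder. Hence, for $s<2$, the exponent $m\eta^{-1/\beta}$ in [WLL26, Theorem 2.2] is attained with $p=1$ and with stability constants independent of $m$ and $\eta$.

Finally, difficult reaction terms are generic. Let $e_N(f)$ be the infimum of $\mathscr E_\infty$ over DeepONets of size at most $N$ whose encoder factors through $P_N$.

**Theorem 3.4 (Generic reaction terms).** *For every $f$ in a residual subset of the complete metric space $(\mathcal F_r,\|\cdot\|_{C^r})$,*
$$c\le\limsup_{N\to\infty}\,(r\log N)^{s/2}e_N(f)\le C.$$

*Proof.* See Appendix B. ∎

## 4. Application to the inverse scattering problem

Fix $k>0$, $s>\frac32$ and $C_q>0$. The admissible class in [WLL26] is
$$\mathcal Q_{\rm ad}=\{q\in H^s(\mathbb R^3;\mathbb C):\ \operatorname{supp}q\subset B_1,\ \|q\|_{H^s}\le C_q,\ \operatorname{Im}q\ge0\}.$$
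Let $u_q^\infty(\hat x,\omega)$ be the far-field pattern for $\Delta u+k^2(1+q)u=0$. Suppose the recorded data are $\Theta\circ u_q^\infty$, where $\Theta:\mathbb C\to\mathbb C$ is a known detector response.

If $\Theta-\mathrm{Id}$ is $\frac12$-Lipschitz, distances between data change by at most a factor two. The logarithmic stability estimate of [HH01] therefore persists. We regard the complex $L^2$ spaces as real Hilbert spaces and define $\mathscr E$ as before.

**Theorem 4.1 (Scattering through a known detector).** *Fix $r\ge1$ and $\eta>0$. For every sufficiently large $N$ there are a smooth $\Theta$ with $\|\Theta-\mathrm{Id}\|_{C^r}\le\eta$ and a finitely supported prior on $\mathcal Q_{\rm ad}$ such that every DeepONet of size at most $N$ satisfies*
$$\mathscr E\ge c\Big(\frac{\log N}{\log\log N}\Big)^{-s},\qquad c=c(k,s,C_q,r)>0.$$

*Proof.* Constants may depend on $k,s,C_q,r$. Take $n=\lceil10r\log N/\log\log N\rceil$.

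For radial $q$ with small supremum norm, the Lippmann–Schwinger equation and the addition theorem [CK19] give $u_q^\infty=U_q(\hat x\cdot\omega)$, where
$$U_q(t)=\sum_{l\ge0}(2l+1)\alpha_l(q)L_l(t),\qquad\alpha_l(q)=k^2\int q\,v_l\,(I-k^2\mathcal Vq)^{-1}v_l.$$
Here $L_l$ is the Legendre polynomial, $v_l=j_l(k|x|)Y_{l0}$, and $\mathcal V$ is the outgoing volume potential. On a fixed small ball of $L^\infty(B_1)$, the $\alpha_l$ are holomorphic and
$$|\alpha_l|\le C\|v_l\|_{L^2(B_1)}^2\le C^{l+1}/(l!)^2.\tag{4.1}$$

Fix $0<\varrho<\min(1,1/(2k))$ and a smooth radial $q_0\ge0$, not identically zero, supported in $\varrho/2<|x|<\varrho$. Its Born amplitude
$$b(t)=\frac{k^2}{4\pi}\int q_0(x)\,\frac{\sin(k|x|\sqrt{2-2t})}{k|x|\sqrt{2-2t}}\,dx$$
satisfies $b>0$ and $b'>0$ on $[-2,2]$. Put $q_a=\lambda e^{ia}q_0$ for $a\in[1,2]$. Then
$$\Phi(a,t):=U_{q_a}(t)=\lambda e^{ia}b(t)+O(\lambda^2)\quad\text{in }C^1.$$
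Fix $\lambda>0$ so small that $\Phi$ embeds $[1,2]\times[-2,2]$ in $\mathbb C$ and $\|q_a\|_{H^s}\le C_q/2$.

Next take $2n+1$ smooth radial bumps of width comparable to $1/n$, with disjoint supports in $\varrho/4<|x|<\varrho/2$. On their real span,
$$\|w\|_{H^s}\le Cn^s\|w\|_{L^2},\qquad\|w\|_\infty\le Cn^{1/2}\|w\|_{L^2}.$$
The Borsuk–Ulam theorem, used as in [DHM89], gives such a $w$ with $\|w\|_{L^2}=\varepsilon=cn^{-s}$ and $\alpha_l(w)=\alpha_l(-w)$ for $l<n$. For small $c$ we have $q_a\pm w\in\mathcal Q_{\rm ad}$.

For $l<n$, the regular radial solutions for $w$ and $-w$ have the same Cauchy data at $|x|=\varrho/2$. By uniqueness for the radial ODE, $\alpha_l(q_a+w)=\alpha_l(q_a-w)$ for every $a$. Thus the two maps $\Phi^\pm(a,t)=U_{q_a\pm w}(t)$ have a common truncation $\Phi^0$ to degrees $l<n$.

By (4.1) and Cauchy's estimates, $\Phi^\pm\to\Phi$ in $C^{r+1}$ as $n\to\infty$, and
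$$\|\Phi^\pm-\Phi^0\|_{C^r}\le n^{-n}$$
for large $n$. In particular, $\Phi^\pm$ are embeddings whose inverses have uniform Lipschitz and $C^r$ bounds.

Put $\gamma=n^{-n/(2r)}$ and $a_j=1+3j\gamma$ for $1\le j\le J=\lfloor1/(4\gamma)\rfloor$. Then $J=N^{5-o(1)}$. The functions $y_j=\Phi^0(a_j,\hat x\cdot\omega)$ lie in a space of real dimension $2n$. Let $\sigma$ be given by Lemma 3.1 with $\phi=w/\varepsilon$.

Since $n^{-n}=o(\gamma)$, the open sets $\Phi^{\sigma_j}\big((a_j-\gamma,a_j+\gamma)\times(-2,2)\big)$ are disjoint. Let $\chi_0\in C_c^\infty(-1,1)$ equal one on $[-\frac12,\frac12]$. At a point $z=\Phi^{\sigma_j}(a,t)$ of the $j$th set, define
$$\Theta(z)=z+\chi_0\Big(\frac{a-a_j}\gamma\Big)\chi_0\Big(\frac t2\Big)\big(\Phi^0-\Phi^{\sigma_j}\big)(a,t),$$
and let $\Theta(z)=z$ elsewhere. Then $\|\Theta-\mathrm{Id}\|_{C^r}\le C\gamma^{-r}n^{-n}\to0$. The recorded data of $q_{a_j}+\sigma_jw$ are exactly $y_j$. Since $q_{a_j}\perp w$, the uniform prior on these contrasts gives $\mathscr E\ge\varepsilon/2$. ∎

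## 5. Conclusion

For backward reaction–diffusion with small $C^r$ reaction terms, we determined the worst-case ReLU DeepONet error jointly in the two ranks and the network size. The exponent of $\log N$ equals the stability exponent $s/2$. Neither depth, large weights nor adapted affine encoders improve it. In this example, the factor $m$ in the size bound of [WLL26] can be removed for one species and is necessary for $m$ species.

Two questions remain. The generic result is proved only for Fourier encoders. For scattering through a detector, we have not proved a matching upper bound.

## Appendix A. Proofs of the steering and smoothing lemmas

*Proof of Lemma 2.2.*

**1. Hodograph transformation.** We seek $v$ implicitly through $Z(t,v(t,x))=\zeta(t,x)$. Since $\zeta_t=\zeta_{xx}$ and $\zeta_x^2=e^{-2t}-\zeta^2$, differentiation gives
$$Z_v\,(v_t-v_{xx})=\frac{e^{-2t}-Z^2}{Z_v^2}Z_{vv}-Z_t.$$
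Writing $Z=v+W(t,v)$, it suffices to solve
$$W_t+v^2W_{vv}=\mathcal H(W,g)-g,\qquad W(t_2)=\psi,\qquad W(1)=0,\tag{A.1}$$
where
$$\mathcal H(W,g)=\Big[\frac{e^{-2t}-(v+W)^2}{(1+W_v)^2}+v^2\Big]W_{vv}-gW_v.$$
In this form, $g$ is no longer composed with an unknown function.

**2. Norms.** Put $R(t)=Re^{\kappa(t-t_2)}$ with $\kappa=\log30/(1-t_2)<7$, so that $R(1)=30R$. For $h=\sum h_l(t)v^l$ with continuous real coefficients, define
$$|h|_i=\sum_l(1+l)^i\sup_{t_2\le t\le1}R(t)^l|h_l(t)|,\qquad i=0,2.$$
The norm $|\cdot|_0$ is submultiplicative. Moreover,
$$|g|_0=\|g\|_{\mathbb A},\qquad|W_v|_0\le|W|_2,\qquad|W_{vv}|_0\le R^{-2}|W|_2.$$

**3. The linear problem.** Replace $\mathcal H$ in (A.1) by a given $h$. With $\lambda_l=l(l-1)$, the equations become $W_l'+\lambda_lW_l=h_l-g_l$. Set
$$\widetilde W_l(t)=e^{-\lambda_l(t-t_2)}\psi_l+\int_{t_2}^te^{-\lambda_l(t-\tau)}h_l(\tau)\,d\tau,\qquad b_l(t)=\int_{t_2}^te^{-\lambda_l(t-\tau)}\,d\tau.$$
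The unique solution is $g_l=\widetilde W_l(1)/b_l(1)$ and $W_l=\widetilde W_l-g_lb_l$. Since $\lambda_l-\kappa l\ge l(l-8)$,
$$\sup_tR(t)^l|\widetilde W_l|\le C\Big(R^l|\psi_l|+(1+l)^{-2}\sup_tR(t)^l|h_l|\Big).$$
Both $b_l$ and $R(t)$ increase, and $b_l(1)\ge c(1+l)^{-2}$. Summing over $l$ gives
$$|W|_2+\|g\|_{\mathbb A}\le C_1(\|\psi\|_*+|h|_0),$$
where $C_1\ge1$ is independent of $R$ and $t_2$.

**4. Contraction.** Fix $R\ge2$ with $C_1R^{-2}\le\frac14$. The map $\mathcal H$ is analytic near zero in the norms above, vanishes at zero, and has linear part $e^{-2t}W_{vv}$. It is therefore $1/(2C_1)$-Lipschitz on a ball of some absolute radius $\varrho_0\le\frac12$. For $\|\psi\|_*\le\delta_0:=\varrho_0/(2C_1)$, the contraction principle solves (A.1) in that ball. The solution is $2C_1$-Lipschitz in $\psi$. Put $\mathcal G(\psi)=g$ and $C_0=2C_1$.

On $[-2,2]$ we have $|W|,|W_v|\le\frac12$. Hence $Z(t,v)=\zeta$ determines a unique $v\in(-2,2)$. By Step 1, it is a classical solution with the required values at $t_2$ and $1$. Uniqueness for the initial value problem completes the proof. ∎

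*Proof of Lemma 2.3.* Define $b$ by $\sinh b=12R$. On the strip $|\operatorname{Im}x|\le b$ we have $|\zeta|\le13R$. Also $|g|,|g'|\le\|g\|_{\mathbb A}$ on the disc of radius $30R-1$. Write $v=\zeta+w_1+w_2$, where
$$w_1(t)=\int_{t_1}^te^{(t-\tau)\partial_x^2}g(\zeta(\tau))\,d\tau.$$
This function is holomorphic on the strip and bounded there by $t_2\|g\|_{\mathbb A}$. The remaining equation is
$$w_2(t)=e^{(t-t_1)\partial_x^2}w_0+\int_{t_1}^te^{(t-\tau)\partial_x^2}\big[g(\zeta+w_1+w_2)-g(\zeta)\big]\,d\tau.\tag{A.2}$$

We solve (A.2) in the supremum norm on the region
$$t_1\le t\le t_2,\qquad|\operatorname{Im}x|\le b\,\frac{t-t_1}{t_2-t_1},$$
among continuous functions that are even, periodic and holomorphic in $x$, and real for real $x$. Shifting the time-$\tau$ Gaussian kernel by $i\eta$ multiplies its $L^1$ norm by $e^{\eta^2/(4\tau)}$. So each heat operator in (A.2) has norm at most $E=e^{b^2/(2t_2)}$ between the relevant strips.

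Take $\delta_1=1/(8E)$. Then (A.2) defines a contraction of the ball of radius $2E\|w_0\|_\infty+t_2\|g\|_{\mathbb A}$. Consequently, on $|\operatorname{Im}x|\le b$,
$$|v(t_2)-\zeta(t_2)|\le\theta:=2\big(E\|w_0\|_\infty+t_2\|g\|_{\mathbb A}\big)\le\tfrac12.$$

An even periodic holomorphic function is a holomorphic function of $\cos x$. Thus $v=\zeta+\Omega(\zeta)$ at $t=t_2$, where $|\Omega|\le\theta$ on an ellipse containing the disc of radius $4R$. For $|v|\le3R$, the equation $\psi=-\Omega(v+\psi)$ is a contraction on $|\psi|\le\frac12$. Its solution $\psi(v)$ is holomorphic, real on the real axis, bounded by $\theta$, and gives $\zeta=v+\psi(v)$.

Cauchy's estimates give $|\psi_l|\le\theta(3R)^{-l}$. Since $\sum_l(1+l)^23^{-l}=9/2$, this proves the norm bound and relative compactness. Both contractions depend continuously on $(w_0,g)$, and hence so does $\psi$. ∎

## Appendix B. Proof of the generic lower bound

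The upper bound in Theorem 3.4 follows from Theorem 2.2 with $n=\ell$. For the lower bound we use Baire's theorem, which [Lan24] applies to general Lipschitz operators. It suffices to show that, for every $N_1$, the set
$$\{f:\ e_N(f)\ge c(r\log N)^{-s/2}\text{ for some }N\ge N_1\}$$
has dense interior.

Functions $f_0\in C_c^\infty(-1,1)$ with $\|f_0\|_{C^r}<\frac12$ and $f_0(0)\ne0$ are dense in $\mathcal F_r$. Fix one. By the symmetry $u\mapsto-u$, assume $f_0(0)>0$. We work with even functions of one space variable. Let $n\to\infty$ and put
$$\gamma=e^{-n^2/(40r)},\qquad\delta=\gamma^{5r},\qquad N=\lfloor\gamma^{-1/20}\rfloor,\qquad J=\lfloor\gamma^{-1/4}\rfloor.$$
Constants in $O(\cdot)$ may depend on $f_0$ and $r$.

**1. Reference solutions.** Let $\alpha_t$ be the flow of $\dot a=f_0(a)$. For $1\le j\le J$, put
$$a_j=j\sqrt\gamma,\qquad b_j=\alpha_1(a_j),\qquad\gamma_j=e^{-1}\alpha_1'(a_j)\gamma\asymp\gamma.$$
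The $b_j$ have spacing comparable to $\sqrt\gamma$ and converge uniformly to $\alpha_1(0)$. Let $u_j^0$ solve the $f_0$-equation with initial value $a_j+\gamma\cos x$. Linearization gives
$$u_j^0(1)=b_j+\gamma_j\cos x+O(\gamma^2).\tag{B.1}$$
Apply Lemma 3.1 to $z_j=P_Nu_j^0(1)$, with $D=N+1$ and $\phi=\phi_n$, to obtain $\sigma$.

**2. Initial states.** Lemma 2.1 gives a solution $u_j^0+w_j$ of the $f_0$-equation with
$$P_{n-1}w_j(1)=0,\qquad Q_{n-1}w_j(0)=\sigma_j\varepsilon_n\cos nx.$$
With $\theta=(n-1)^2$, it satisfies $\|w_j(t)\|\le2\varepsilon_ne^{-\theta t}$. Its initial value $q_j$ has degree $n$ and $\|q_j\|_{H^s}\le\frac12+o(1)$.

For $|l|\le n-1$, Duhamel's formula gives
$$|\hat w_j(0,l)|\le\varepsilon_n\int_0^1e^{(l^2-\theta)t}\,dt.$$
These integrals sum to at most $3$, so $\|w_j(0)\|_\infty\le4\varepsilon_n$. Hence $u_j^0+w_j=\alpha_t(0)+o(1)$ uniformly. Since $w_j$ solves a heat equation with potential bounded by $\frac12$, smoothing on $[\frac14,\frac12]$ also gives $\|w_j(\frac12)\|_{C^1}=O(e^{-\theta/4})$.

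**3. Perturbation of the reaction term.** Let $p_1,\dots,p_J$ be real polynomials of degree at most $N$, bounded by $\delta$ on $[-1,1]$. Let $\chi_N$ be a smooth cutoff that equals one on $[-1,1]$, is supported in $|v|\le1+N^{-2}$, and satisfies $\chi_N^{(i)}=O(N^{2i})$. Define
$$\Gamma(u)=\sum_j(\chi_Np_j)\Big(\frac{u-b_j}{\gamma_j}\Big),\qquad f(u)=\frac{f_0(u-\Gamma(u))}{1-\Gamma'(u)}.$$
Markov's inequality and Taylor expansion at $\pm1$ give $\Gamma^{(i)}=O(\delta(N^2/\gamma)^i)$ for $i\le r+1$. Thus $f\to f_0$ in $C^r$, uniformly in the $p_j$, and $f\in\mathcal F_r$ for large $n$.

Let $u_j$ solve the $f$-equation from $q_j$. For $t\le\frac12$, the solution in Step 2 avoids $\operatorname{supp}\Gamma$, so it equals $u_j$. For $t\ge\frac12$, Gronwall's inequality gives
$$u_j-u_j^0=O(\gamma^2),\qquad u_j-\alpha_t(a_j)=O(\gamma),\qquad\partial_xu_j=O(\gamma).\tag{B.2}$$

**4. Exact matching of the encoded data.** The function $\tilde u_j=u_j-\Gamma(u_j)$ solves
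$$\partial_t\tilde u_j=\partial_x^2\tilde u_j+f_0(\tilde u_j)+\Gamma''(u_j)(\partial_xu_j)^2.$$
The last term is $O(\delta N^4)$. Since $\alpha_t(a_j)$ has speed bounded below, this term vanishes outside a set of times of measure $O(J\gamma)$. Therefore
$$\tilde u_j(1)-u_j^0(1)=O(e^{-\theta/4}+\delta N^4J\gamma)=O(\delta\sqrt\gamma).$$
By (B.1) and (B.2), $\Gamma(u_j(1))=p_j(\cos x)+O(\delta N^2\gamma)$. It follows that
$$P_Nu_j(1)-z_j=(p_j+\pi_j)(\cos x),$$
where $\pi_j$ has degree at most $N$ and $\max_{[-1,1]}|\pi_j|=O(N\delta\sqrt\gamma)\le\delta$. The map $(p_j)\mapsto(-\pi_j)$ is continuous, so Brouwer's theorem gives a fixed point. For the corresponding $f$, we have $P_N\Psi_f(q_j)=z_j$ for every $j$.

**5. Openness.** For $\tilde f\in\mathcal F_r$, Lemma 2.1 gives $\tilde q_j\in P_NX$ with $P_N\Psi_{\tilde f}(\tilde q_j)=z_j$. Since $N\ge n$, we have $\tilde q_j\to q_j$ in this finite-dimensional space as $\tilde f\to f$. Throughout a neighborhood of $f$, it follows that $\tilde q_j\in\mathcal Q$ and $\sigma_j\langle\tilde q_j,\phi_n\rangle\ge\varepsilon_n/2$. Lemma 3.1 then gives
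$$e_N(\tilde f)\ge\varepsilon_n/4\ge c(r\log N)^{-s/2},$$
with $c$ depending only on $s$. As $n\to\infty$, we have $f\to f_0$ and $N\to\infty$. This proves that the interior is dense. ∎

## References

[AB99] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[CC95] T. Chen and H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, *IEEE Trans. Neural Networks* 6 (1995).

[CK19] D. Colton and R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*, 4th ed., Springer, 2019.

[DHM89] R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989).

[FTO25] T. Furuya, K. Taniguchi and S. Okuda, Quantitative approximation for neural operators in nonlinear parabolic equations, ICLR 2025.

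[GILW26] K. Gai, M. A. Iglesias, S. Lu and F. Werner, Neural operator surrogates for Landweber iteration in solving inverse problems, arXiv:2611.10865.

[GJ95] P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18 (1995).

[Hen81] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Springer, 1981.

[HH01] P. Hähner and T. Hohage, New stability estimates for the inverse acoustic inhomogeneous medium problem and applications, *SIAM J. Math. Anal.* 33 (2001).

[HKLN25] M. V. de Hoop, N. B. Kovachki, M. Lassas and N. H. Nelsen, Extension and neural operator approximation of the electrical impedance tomography inverse map, arXiv:2511.20361.

[KR19] B. Kaltenbacher and W. Rundell, On the identification of a nonlinear term in a reaction–diffusion equation, *Inverse Problems* 35 (2019).

[Lan24] S. Lanthaler, Operator learning of Lipschitz operators: an information-theoretic perspective, arXiv:2406.18794.

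[LJP+21] L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, *Nature Machine Intelligence* 3 (2021).

[LMK22] S. Lanthaler, S. Mishra and G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, *Trans. Math. Appl.* 6 (2022).

[LS23] S. Lanthaler and A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.

[Man01] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001).

[Nam10] P. T. Nam, An approximate solution for nonlinear backward parabolic equations, *J. Math. Anal. Appl.* 367 (2010).

[Sch26] H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384.

[STW26] J. C. Schotland, A. Titi and J.-N. Wang, Inverse Born series based neural operators, arXiv:2608.18262.

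[WLL26] W.-J. Wu, T. Li and W.-W. Lin, A unified DeepONet framework for logarithmically stable infinite-dimensional inverse problems, arXiv:2606.07122.

[Yar17] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017).
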